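\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}

\renewcommand{\P}{\bm{P}}
\renewcommand{\L}{\bm{L}}
\newcommand{\Phat}{\hat{\bm{P}}}
\newcommand{\Lhat}{\hat{\bm{L}}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\A}{\bm{A}}
\newcommand{\Err}{\bm{E}}
\newcommand{\G}{\bm{G}}
\newcommand{\I}{\bm{I}}
\newcommand{\M}{\bm{M}}
\newcommand{\bpsi}{\bm{\Psi}}
\newcommand{\at}{\bm{a}_t}
\newcommand{\et}{\bm{e}_t}
\newcommand{\yt}{\bm{y}_t}
\newcommand{\vt}{\bm{\nu}_t}
\newcommand{\wt}{\bm{w}_t}
\newcommand{\lt}{\bm{\ell}_t}
\newcommand{\lhatt}{\hat{\bm{\ell}}_t}
\newcommand{\Tt}{{\mathcal{T}_t}}
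\newcommand{\J}{\mathcal{J}}
\newcommand{\that}{\hat{t}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SE}{\mathrm{dist}}
\newcommand{\lthres}{\omega_{evals}}
\newcommand{\missrow}{\text{max-miss-frac-row}_\alpha}
\newcommand{\misscol}{\text{max-miss-frac-col}}
\newcommand{\runin}[1]{\smallskip{\bf #1. }}

\begin{document}

\title{A Short Proof of the NORST-miss Guarantee for Subspace Tracking from Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit subspace tracking from missing data (ST-miss). Narayanamurthy, Daneshpajooh and Vaswani showed that their algorithm, NORST-miss, detects and tracks piecewise constant subspaces with near-optimal delay, with no probabilistic model for the missing entries. Their proof builds on a theory of PCA in data-dependent noise and on a separate analysis of the change detector. We give a short, self-contained proof that needs neither. Initialization, geometric convergence, absence of false alarms and quick detection all follow from one bound on the spectral norm of the error in a filled-in mini-batch. The only concentration result used is the matrix Chernoff inequality. The hypotheses also become weaker: the batch size and the allowed missing fraction per row depend on the condition number rather than on its square. We correct one time index in the original statement.
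\end{abstract}

\section{Introduction}
In subspace tracking from missing data (ST-miss), vectors from an unknown low-dimensional subspace arrive one at a time, each with some of its entries erased. The subspace may occasionally change. A tracker has to fill in the erased entries, notice each change, and learn the new subspace soon afterwards. In applications such as video with occlusions, the erasures are highly structured, so it is useful to have guarantees that only limit their number.

\runin{Brief review of related work}
Well-known trackers include GROUSE \cite{grouse}, PETRELS \cite{petrels} and SNIPE \cite{snipe}; see \cite{review} for a survey. Our subject is the main theorem of Narayanamurthy, Daneshpajooh and Vaswani \cite[Sec.~II-B]{ndv}, which covers changing subspaces and deterministic erasure patterns. Its proof adapts the analysis of robust subspace tracking in \cite{norst} and invokes a theorem on PCA in sparse data-dependent noise \cite{sddn}. Later treatments in the same framework are \cite{jsait,fed}. We compare these with our argument in Sec.~\ref{sec:prior}.

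\runin{Contributions}
(1) We prove the theorem of \cite{ndv} from one estimate. Suppose that a mini-batch $\L$ of rank $r$ is filled in using a subspace estimate whose error is $\delta$, and call the result $\Lhat$. We show that, with high probability,
\begin{equation}\label{eq:idea}
\|\Lhat-\L\|\le 0.15\,\delta\,\sigma_r(\L).
\end{equation}
By the triangle inequality, the SVD of $\Lhat$ then has error at most $0.3\delta$. By the triangle inequality again, the norm computed by the change detector is within $15\%$ of its value on complete data. These two facts determine the whole run of the algorithm.

(2) The shorter argument gives a stronger result. If $f$ is the condition number, the batch size drops from order $f^2r\log n$ to order $fr\log n$, and the allowed missing fraction per row rises from $0.001/f^2$ to $0.01/f$. At accuracy $\epsilon$, changes of size $3\sqrt f\epsilon$ are detected, whereas \cite{ndv} requires size of order $\sqrt{f\epsilon}$.

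\runin{Organization}
Sec.~\ref{sec:main} states the algorithm, the theorem and a corollary for noisy data. Sec.~\ref{sec:prior} discusses the earlier proofs and the ideas we borrow. Sec.~\ref{sec:conc} concludes. The complete proofs are in the appendices.

\subsection{Notation}
We keep the notation of \cite{ndv}. Intervals such as $[a,b)$ consist of integers, a prime denotes transpose, $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_i$ is the $i$-th largest singular value, and $\preceq$ is the semidefinite order. Logarithms are natural. The columns of $\M$ with indices in $\mathcal T$ form $\M_{\mathcal T}$. The pseudo-inverse is $\M^\dagger$; it equals $(\M'\M)^{-1}\M'$ when $\M$ has full column rank. The $r$ leading left singular vectors of $\M$ form $r\text{-SVD}[\M]$, with ties broken by a fixed rule.

A \emph{basis matrix} is an $n\times r$ matrix with orthonormal columns. We write
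\[
\SE(\Q,\P):=\|(\I-\Q\Q')\P\|.
\]
For two basis matrices this equals $\|\Q\Q'-\P\P'\|$ \cite[Ch.~2]{gvl}. It is therefore symmetric and obeys the triangle inequality. It is at most $1$, and $\SE(\bm0,\P)=1$.

\subsection{Problem Statement}
Let $1\le r<n$. For $t=1,\dots,d$, the tracker receives a set $\Tt$ of missing indices and the vector
\begin{equation}\label{eq:model}
\yt=\lt-\I_\Tt\I_\Tt'\lt+\vt,\qquad \lt=\P_{(t)}\at .
\end{equation}
Here $\P_{(t)}$ is an unknown deterministic basis matrix, $\at\in\mathbb R^r$ is random, and $\vt$ is noise. The tracker outputs estimates $\lhatt$ and $\Phat_{(t)}$. We write $\Lhat_{t;\alpha}:=[\hat{\bm\ell}_{t-\alpha+1},\dots,\lhatt]$.

\subsection{Identifiability assumptions}
The subspace is piecewise constant: there are times $1=t_0<t_1<\dots<t_{J+1}=d+1$ such that $\P_{(t)}=\P_j$ on $[t_j,t_{j+1})$. We call this interval \emph{segment} $j$. Put $\Delta_j:=\SE(\P_{j-1},\P_j)$ for $j\ge1$, and $\Delta_0:=1$.

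\begin{definition}[Left and statistical right incoherence]\label{def:inc}
Let $\mu\ge1$, $0<\lambda^-\le\lambda^+$ and $f:=\lambda^+/\lambda^-$. Left incoherence means that every row of every $\P_j$ has squared norm at most $\mu r/n$. Statistical right incoherence means that the $\at$ are mutually independent and satisfy
\[
\lambda^-\I\preceq\E[\at\at']\preceq\lambda^+\I,\qquad \|\at\|^2\le\mu r\lambda^+ .
\]
\end{definition}

\begin{definition}[Missing fractions]
Set $\misscol:=\max_t|\Tt|/n$. Let $\missrow$ be the maximum of $|\{t\in\J:i\in\Tt\}|/\alpha$ over all rows $i$ and all intervals $\J\subseteq[1,d]$ of length $\alpha$.
\end{definition}

\section{The NORST-miss algorithm and guarantees}\label{sec:main}

\subsection{NORST-miss algorithm}
Algorithm~\ref{alg} is the tracker of \cite[Algorithm~1]{ndv}, with its phase variable replaced by the number $k$ of batches since the last detection.\footnote{We start from $\that_0=1$, so that the first SVD uses $\bm y_1,\dots,\bm y_\alpha$, as the text of \cite{ndv} prescribes. The value $\that_0=0$ in its pseudo-code would call for a sample at time $0$.} Each incoming vector is filled in by projected least squares (LS). Each of the first $K$ batches after a detection yields a new subspace estimate. Every later batch is tested for energy outside the current estimate.

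\begin{algorithm}[t]
\caption{NORST-miss \cite{ndv}. Parameters: $r,K,\alpha,\lthres$.}
\label{alg}
\begin{algorithmic}[1]
\STATE $\Phat_{(0)}\leftarrow\bm0_{n\times r}$, \ $j\leftarrow0$, \ $\that_0\leftarrow1$
\FOR{$t=1,\dots,d$}
\STATE $\bpsi\leftarrow\I-\Phat_{(t-1)}\Phat_{(t-1)}'$, \ $\Phat_{(t)}\leftarrow\Phat_{(t-1)}$
\STATE $\lhatt\leftarrow\yt-\I_\Tt(\bpsi_\Tt)^\dagger\bpsi\yt$ \hfill (projected LS)
\IF{$t=\that_j+k\alpha-1$ for an integer $k\ge1$}
\IF{$k\le K$}
\STATE $\Phat_{(t)}\leftarrow r\text{-SVD}[\Lhat_{t;\alpha}]$ \hfill (update)
\ELSIF{$\|\bpsi\Lhat_{t;\alpha}\|^2\ge\alpha\lthres$}
\STATE $j\leftarrow j+1$, \ $\that_j\leftarrow t$ \hfill (change declared)
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Result: noise-free ST-miss}

\begin{theorem}[NORST-miss, $\vt=0$]\label{thm}
Let $0<\epsilon\le0.01$, with $\epsilon\le\Delta_j/(3\sqrt f)$ for all $j\ge1$. Run Algorithm~\ref{alg} with $\lthres=2\epsilon^2\lambda^+$ and with integers $K\ge\log(1/\epsilon)$ and $\alpha\ge C_0\mu fr\log n$, where $C_0=44000$. Assume that
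\begin{enumerate}
\item left and statistical right incoherence hold;
\item $\misscol\le0.01/(\mu r)$ and\\ $\missrow\le0.01/f$;
\item $t_{j+1}-t_j\ge(K+2)\alpha$ for all $j$;
\item the sequence $(\at)$ is independent of the sequence $(\Tt)$.
\end{enumerate}
Then the following hold with probability at least $1-3dn^{-10}$.
\begin{enumerate}
\item[(i)] Exactly $J$ changes are declared, and $t_j\le\that_j\le t_j+2\alpha$.
\item[(ii)] For $t\in\J_{j,k}$, both $\SE(\Phat_{(t)},\P_{(t)})$ and $\SE(\Phat_{(t-1)},\P_{(t)})$ are at most
\[
0.3^k\min(1,\epsilon+\Delta_j).
\]
For $k=K$ this is at most $\epsilon$.
\item[(iii)] $\|\lhatt-\lt\|\le1.1\,\SE(\Phat_{(t-1)},\P_{(t)})\,\|\lt\|$ for all $t$.
\end{enumerate}
Here $\J_{j,0}:=[t_j,\that_j+\alpha)$, $\J_{j,k}:=[\that_j+k\alpha,\that_j+(k+1)\alpha)$ for $0<k<K$, and $\J_{j,K}:=[\that_j+K\alpha,t_{j+1})$.

The algorithm uses $O(n\alpha)$ memory and $O(ndr\log(1/\epsilon))$ time.
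\end{theorem}

As in \cite{ndv,jsait}, the rank-$r$ SVD of an $n\times\alpha$ matrix is treated as exact and is charged $O(n\alpha r\log(1/\epsilon))$ operations. We have not optimized $C_0$.

The hypotheses of \cite{ndv} imply ours; see Table~\ref{tab}. There $\mu$ is a numerical constant absorbed into $C$, and the spacing $Cr\log n\log(1/\epsilon)$ stands for $(K+3)\alpha$. The entrywise bound $(\at)_i^2\le\mu\lambda^+$ assumed there gives our bound on $\|\at\|^2$. Also $0.03\Delta_j^2/f\le\Delta_j/(3\sqrt f)$, because $\Delta_j\le1\le f$. Conclusions (i) and (ii) contain the first two conclusions of \cite{ndv}, and $O(n\alpha)$ is within its memory bound. The third conclusion needs a comment.

\begin{table}[t]
\caption{The original guarantee and the one proved here.}
\label{tab}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\toprule
 & \cite{ndv} & Theorem~\ref{thm}\\
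\midrule
Batch size $\alpha$ ($\mu$ constant) & $Cf^2r\log n$ & $Cfr\log n$\\
Missing fraction per column & $0.01/(\mu r)$ & $0.01/(\mu r)$\\
Missing fraction per row & $0.001/f^2$ & $0.01/f$\\
Upper bound on $\epsilon$ & $0.03\Delta_j^2/f$ & $\Delta_j/(3\sqrt f)$\\
$\at$ centered, same covariance & required & not required\\
Failure probability & $10dn^{-10}$ & $3dn^{-10}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The time index in (iii)]
The inequality printed in \cite{ndv} is
\begin{equation}\label{eq:printed}
\|\lhatt-\lt\|\le1.2\,\big(\SE(\Phat_{(t)},\P_{(t)})+\epsilon\big)\|\lt\|.
\end{equation}
Conclusion (iii) implies \eqref{eq:printed} whenever no update occurs at time $t$. By (ii) and (iii), it holds at every $t$ if the distance is read as its stated upper bound, which is how \cite[Corollary~2.3]{norst} phrases it.

Read literally, \eqref{eq:printed} can fail at an update, since $\lhatt$ is computed before $\Phat_{(t)}$. Take $r=1$, $J=0$, $\P_0=\bm1/\sqrt n$, random signs $\at$, and $\alpha\ge1000$. Let $n$ be a multiple of $100$, and erase $n/100$ entries at time $\alpha$ and nothing else. At $t=\alpha$ the left side of \eqref{eq:printed} is $0.1$. By \eqref{eq:svd} below, the right side is at most $1.2(0.2/\sqrt\alpha+0.01)<0.02$. So the change of index is necessary.
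\end{remark}

\subsection{Main Result: ST-miss with noise}
Small noise costs one more application of the Chernoff inequality.

\begin{corollary}[$\vt\ne0$]\label{cor}
Let the $\vt$ be mutually independent, and independent of the coefficients and missing sets, with $\|\E[\vt\vt']\|\le\lambda_v^+$ and $\|\vt\|^2\le r_v\lambda_v^+$. In addition to the hypotheses of Theorem~\ref{thm}, assume that $\lambda_v^+\le10^{-6}\epsilon^2\lambda^-$ and $\alpha\ge440\,r_v\log n$. Then, with probability at least $1-4dn^{-10}$, (i) holds, (ii) holds with its bound replaced by the maximum of that bound and $\epsilon$, and (iii) holds with $2.1\|\vt\|$ added on the right.
\end{corollary}

\section{Detailed discussion of prior art}\label{sec:prior}

\runin{The original proof}
The appendix of \cite{ndv} outlines an induction in which each update is handled by the PCA theorem of \cite{sddn}. The zero initialization is treated as an extra case. For the detector, the conditioning events and the probabilities, it refers to Sections~4 and~5 and Appendix~A of \cite{norst}.

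\runin{PCA in data-dependent noise}
A streamlined account of this machinery, written for the problem with outliers, is \cite{jsait}. With $\Err:=\L-\Lhat$, it applies the Davis--Kahan theorem to the perturbation
\[
\Lhat\Lhat'-\L\L'=\Err\Err'-\L\Err'-\Err\L'.
\]
Since $\Err$ depends on $\L$, the cross terms have nonzero mean. The means are bounded by a Cauchy--Schwarz inequality for sums of matrices, and the deviations are bounded term by term with matrix Bernstein. The detector is analyzed separately, and the steps are joined by conditioning on the success of all earlier ones.

Our proof removes three parts of this work. First, we perturb $\L$ rather than $\L\L'$. There are then no cross terms, and the dependence between $\Err$ and $\L$ plays no role. The only random sums are positive semidefinite, so no variances have to be computed. Second, \eqref{eq:idea} controls the detector as well as the update. Third, one union bound over all windows replaces the nested conditioning and the case analysis over random detection times.

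The first change also explains the gain in $f$. If $b$ is the missing fraction per row, the earlier bound on $\|\L\Err'\|/\sigma_r(\L)^2$ has order $\delta f\sqrt b$. Our bound on $\|\Err\|/\sigma_r(\L)$ has order $\delta\sqrt{fb}$.

\runin{Trackers without detection}
Narayanamurthy, Vaswani and Ramamoorthy \cite{fed} simplify the algorithm by updating on every batch. Their result allows gradual subspace change, which ours does not. Their guarantee for piecewise constant subspaces \cite[Theorem~3.7]{fed} keeps $\alpha=Cf^2r\log n$ and contains no detection statement. SNIPE \cite{snipe} also alternates LS interpolation with a block SVD. Its locally linear convergence is proved for a fixed subspace and randomly sampled entries.

\runin{Borrowed ideas}
The formula for the LS error and the use of incoherence to invert $\bpsi_\Tt'\bpsi_\Tt$ come from \cite{reprocs,norst,ndv}. The observation that $\sum_t\I_\Tt\I_\Tt'$ is the diagonal matrix of row counts also belongs to that line of work; see \cite{jsait}. Inequality \eqref{eq:svd} is a known variant of Wedin's theorem \cite{wedin}, and our derivation is the spectral-norm case of the one by Luo, Han and Zhang \cite[Theorems~2 and~5]{lhz}. We reprove all of these facts. Our contribution is the reduction of the whole guarantee to \eqref{eq:idea}, together with the direct proof of \eqref{eq:idea}.

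\section{Conclusions and Open Questions}\label{sec:conc}
The tracking guarantee for NORST-miss follows from one spectral-norm bound per mini-batch, under weaker assumptions than were previously used. One open question is whether a similarly short argument can handle many more missing entries per column when they are placed at random.

A second question concerns the offline smoothing step of \cite{ndv}. A separate corollary there asserts $\|\lhatt-\lt\|\le\epsilon\|\lt\|$ for every $t$ after smoothing. We do not claim this, and it needs a further hypothesis. To see why, take $r=1$, random signs $\at$ and $\P_0=\bm1/\sqrt n$, and obtain $\P_1$ by negating the first entry. Erase only that entry, at one time $\tau$. The instances $t_1=\tau$ and $t_1=\tau+1$ give identical observations, but their unit vectors $\bm\ell_\tau$ are $2/\sqrt n$ apart, while \cite{ndv} takes $\epsilon\le0.03\Delta_1^2\le0.12/n$. What is the weakest condition on consecutive subspaces under which smoothing succeeds?

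\appendices
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}

\section{Proof of Theorem \ref{thm}}\label{app:main}
Apart from basic properties of the SVD, we use only the following result.

\begin{theorem}[Matrix Chernoff {\cite[Theorem~1.1]{tropp}}]\label{chernoff}
Let $\bm S$ be a finite sum of independent positive semidefinite $N\times N$ random matrices, each of norm at most $R$, and let $m>0$.
\begin{itemize}
\item If $\E\bm S\preceq m\I$, then $\bm S\preceq\frac54m\I$ except with probability at most $Ne^{-m/(40R)}$.
\item If $\E\bm S\succeq m\I$, then $\bm S\succeq\frac34m\I$ except with probability at most $Ne^{-m/(40R)}$.
\end{itemize}
\end{theorem}

This is the cited theorem with relative deviation $1/4$, using $(1+x)\log(1+x)-x\ge1/40$ at $x=\pm1/4$. It is stated there with $m$ equal to the extreme eigenvalue of $\E\bm S$. Our first form follows by adding deterministic summands $c\I$ with $0\le c\le R$, and the second by monotonicity in $m$.

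By assumption 4 we may condition on the sets $\Tt$ and regard them as fixed.

\runin{One column}
Call $\Q$ \emph{admissible} if $\Q=\bm0$, or if $\Q$ is a basis matrix with $\SE(\Q,\P_i)\le0.3$ for some $i$. The index $i$ need not be that of the current segment. Left incoherence and assumption 2 give $\|\I_\Tt'\P_i\|^2\le|\Tt|\mu r/n\le0.01$. So an admissible $\Q$ satisfies
\[
\|\I_\Tt'\Q\|\le\|\I_\Tt'\P_i\|+\|(\I-\P_i\P_i')\Q\|\le0.4 .
\]
With $\bpsi:=\I-\Q\Q'$, it follows that
\[
\bpsi_\Tt'\bpsi_\Tt=\I-(\I_\Tt'\Q)(\I_\Tt'\Q)'\succeq0.84\,\I .
\]
Thus $\bpsi_\Tt$ has full column rank and $\|(\bpsi_\Tt)^\dagger\|^2\le1.2$. Since $\bpsi\yt=\bpsi\lt-\bpsi_\Tt\I_\Tt'\lt$, projected LS with $\Q$ has error
\begin{equation}\label{eq:err}
\et:=\lt-\lhatt=\I_\Tt\M_t\at,\quad \M_t:=(\bpsi_\Tt)^\dagger\bpsi\P_{(t)},
\end{equation}
where
\begin{equation}\label{eq:M}
\|\M_t\|^2\le1.2\,\SE(\Q,\P_{(t)})^2 .
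\end{equation}

\runin{One batch}
A \emph{window} is an interval of length $\alpha$ contained in a single segment.

\begin{lemma}\label{lem}
Fix a window, with subspace $\P$, and a nonrandom admissible $\Q$. Let $\delta:=\SE(\Q,\P)$ and $\bpsi:=\I-\Q\Q'$. Let $\Lhat$ consist of the vectors of the window, filled in by projected LS with $\Q$. With probability at least $1-3n^{-10}$,
\begin{gather}
\SE(r\text{-}\mathrm{SVD}[\Lhat],\P)\le0.3\,\delta,\label{eq:contract}\\
0.5\,\delta^2\lambda^-\le\|\bpsi\Lhat\|^2/\alpha\le1.7\,\delta^2\lambda^+.\label{eq:test}
\end{gather}
\end{lemma}

\begin{proof}
Let $\A$ and $\Err$ have columns $\at$ and $\et$ for $t$ in the window. Then $\Lhat=\P\A-\Err$, and each of $\A$ and $\Err$ has independent columns. By \eqref{eq:err} and \eqref{eq:M}, $\|\et\|^2\le1.2\delta^2\mu r\lambda^+$ and
\[
\E[\Err\Err']\preceq1.2\,\delta^2\lambda^+\sum_t\I_\Tt\I_\Tt'\preceq0.012\,\delta^2\alpha\lambda^-\I .
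\]
The last step holds because the sum is diagonal, and its $i$-th entry is the number of erasures in row $i$, which is at most $0.01\alpha/f$.

Apply Theorem~\ref{chernoff} to both tails of $\A\A'=\sum_t\at\at'$ and to the upper tail of $\Err\Err'=\sum_t\et\et'$. (If $\delta=0$, then $\Err=\bm0$ and the last application is not needed.) Each time, $N\le n$ and $m/R\ge\alpha/(100\mu fr)\ge440\log n$. So, with probability at least $1-3n^{-10}$,
\begin{equation}\label{eq:A}
\tfrac34\alpha\lambda^-\I\preceq\A\A'\preceq\tfrac54\alpha\lambda^+\I
\end{equation}
and $\|\Err\|^2\le0.015\,\delta^2\alpha\lambda^-$. Together these give
\begin{equation}\label{eq:key}
\|\Err\|\le\sqrt{0.02}\,\delta\,\sigma_r(\A)\le0.15\,\delta\,\sigma_r(\A),
\end{equation}
which is \eqref{eq:idea}. The rest is deterministic.

Let $\Q_+:=r\text{-SVD}[\Lhat]$ and $\bpsi_+:=\I-\Q_+\Q_+'$. Since $\P\A$ has rank at most $r$, we have $\|\bpsi_+\Lhat\|=\sigma_{r+1}(\Lhat)\le\|\Err\|$. Hence
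\begin{equation}\label{eq:svd}
\SE(\Q_+,\P)\,\sigma_r(\A)\le\|\bpsi_+\P\A\|\le2\|\Err\|,
\end{equation}
and \eqref{eq:key} gives \eqref{eq:contract}.

Next, $\|\bpsi\P\A\|$ lies between $\delta\sigma_r(\A)$ and $\delta\|\A\|$, and it differs from $\|\bpsi\Lhat\|$ by at most $\|\Err\|$. By \eqref{eq:key},
\[
0.85\,\delta\,\sigma_r(\A)\le\|\bpsi\Lhat\|\le1.15\,\delta\,\|\A\| .
\]
Squaring and using \eqref{eq:A} gives \eqref{eq:test}.
\end{proof}

\runin{One union bound}
For each window $[s,s+\alpha)$, consider filling in all its vectors with $\Q=\Phat_{(s-1)}$, whether or not the algorithm does so. Call the window \emph{bad} if this $\Q$ is admissible and \eqref{eq:contract} or \eqref{eq:test} fails. The matrix $\Q$ is a function of $\bm a_1,\dots,\bm a_{s-1}$. Conditioning on these vectors and applying Lemma~\ref{lem} shows that the window is bad with probability at most $3n^{-10}$. So, with probability at least $1-3dn^{-10}$, no window is bad. Assume this from now on.

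The algorithm does fill in each of its batches $[s,s+\alpha)$ with $\Phat_{(s-1)}$, because it makes no update at times $s,\dots,s+\alpha-2$. Thus \eqref{eq:contract} and \eqref{eq:test} hold for every batch that lies in one segment and begins with an admissible estimate.

\runin{Induction over the segments}
We prove the following statement for $j=0,\dots,J$.
\begin{quote}
$(H_j)$: $t_j\le\that_j\le t_j+2\alpha$, and on $[t_j-1,\that_j]$ the estimate $\Phat_{(t)}$ equals one admissible matrix, whose distance to $\P_j$ is at most $\epsilon+\Delta_j$.
\end{quote}
The zero initialization gives $(H_0)$. Assume $(H_j)$.

\emph{Updates.} By assumption 3, $\that_j+K\alpha\le t_{j+1}$, so all $K$ update batches lie in segment $j$. Apply \eqref{eq:contract} to them in turn. The $k$-th update, made at time $\that_j+k\alpha-1$, has distance at most $0.3^k\min(1,\epsilon+\Delta_j)$ to $\P_j$, and in particular it is admissible. The last one, which we call $\Q$, has $\SE(\Q,\P_j)\le0.3^K\le\epsilon$.

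\emph{No false alarm.} A test batch that ends before $t_{j+1}$ lies in segment $j$. By \eqref{eq:test} it has $\|\bpsi\Lhat\|^2/\alpha\le1.7\epsilon^2\lambda^+<\lthres$. So no further change is declared in segment $j$, and the estimate remains $\Q$.

\emph{Detection.} Let $j<J$ and $\delta:=\SE(\Q,\P_{j+1})$. The triangle inequality and $\Delta_{j+1}\ge3\sqrt f\epsilon$ give
\[
2\sqrt f\,\epsilon\le\Delta_{j+1}-\epsilon\le\delta\le\Delta_{j+1}+\epsilon .
\]
A test batch that straddles the change may trigger a declaration, in which case $\that_{j+1}\in[t_{j+1},t_{j+1}+\alpha)$. Otherwise, consider the first test batch that starts at or after $t_{j+1}$. It ends before $t_{j+1}+2\alpha$, so it lies in segment $j+1$. By \eqref{eq:test} it has
\[
\|\bpsi\Lhat\|^2/\alpha\ge0.5\cdot4f\epsilon^2\lambda^-=\lthres,
\]
and the change is declared. In both cases the estimate equals $\Q$ up to time $\that_{j+1}$. This proves $(H_{j+1})$.

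The induction has established (i) and (ii). It also shows that every $\Phat_{(t-1)}$ is admissible. So (iii) follows from \eqref{eq:err} and \eqref{eq:M}, since $\|\at\|=\|\lt\|$ and $\sqrt{1.2}<1.1$.

\runin{Complexity}
The algorithm stores one batch and one basis matrix, which takes $O(n\alpha)$ memory. Applying $\bpsi$ to a vector takes $O(nr)$ time. The LS step solves a system with matrix $\I-\G\G'$, where $\G=\I_\Tt'\Phat_{(t-1)}$. Solve it directly if $|\Tt|\le r$, and otherwise use $(\I-\G\G')^{-1}=\I+\G(\I-\G'\G)^{-1}\G'$. Either way the cost is $O(|\Tt|r^2)=O(nr)$. Finally, there are $O(d/\alpha)$ updates and tests, each costing $O(n\alpha r\log(1/\epsilon))$. The total is $O(ndr\log(1/\epsilon))$. \hfill$\square$

\section{Proof of Corollary \ref{cor}}
For an admissible $\Q$, noise adds $\wt:=(\I-\I_\Tt(\bpsi_\Tt)^\dagger\bpsi)\vt$ to $\lhatt$. The matrix multiplying $\vt$ has norm at most $2.1$, which accounts for the change in (iii).

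In Lemma~\ref{lem} we now have $\Lhat=\P\A-\Err+\bm W$, where $\bm W$ has independent columns $\wt$. Apply Theorem~\ref{chernoff} to $\bm W\bm W'$ with $m=4.41\alpha\lambda_v^+$ and $R=4.41r_v\lambda_v^+$. Outside one more event of probability at most $n^{-10}$, we get $\|\bm W\|^2\le5.52\alpha\lambda_v^+$, and so $\|\bm W\|\le0.003\,\epsilon\,\sigma_r(\A)$ by \eqref{eq:A}. With $\bar\delta:=\max(\delta,\epsilon)$, the first inequality in \eqref{eq:key} gives
\[
\|\Lhat-\P\A\|\le0.15\,\bar\delta\,\sigma_r(\A).
\]
Therefore \eqref{eq:contract} and the upper bound in \eqref{eq:test} hold with $\bar\delta$ in place of $\delta$. The lower bound in \eqref{eq:test} holds whenever $\delta\ge\epsilon$.

Repeat the union bound, conditioning on the past noise as well. In the induction, the $k$-th update has error at most $\max\{0.3^k\min(1,\epsilon+\Delta_j),\epsilon\}\le0.3$, so it is admissible, and the last update has error at most $\epsilon$. The false-alarm step has $\bar\delta=\epsilon$ and the detection step has $\delta\ge2\epsilon$, so both are unchanged. \hfill$\square$

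\begin{thebibliography}{10}

\bibitem{grouse}
L.~Balzano, R.~Nowak, and B.~Recht, ``Online identification and tracking of subspaces from highly incomplete information,'' in \emph{Allerton Conf. Comm., Control, Comput.}, 2010.

\bibitem{petrels}
Y.~Chi, Y.~C. Eldar, and R.~Calderbank, ``PETRELS: Parallel subspace estimation and tracking by recursive least squares from partial observations,'' \emph{IEEE Trans. Signal Process.}, vol.~61, no.~23, pp.~5947--5959, 2013.

\bibitem{snipe}
A.~Eftekhari, G.~Ongie, L.~Balzano, and M.~B. Wakin, ``Streaming principal component analysis from incomplete data,'' \emph{J. Mach. Learn. Res.}, vol.~20, pp.~1--62, 2019.

\bibitem{review}
L.~Balzano, Y.~Chi, and Y.~M. Lu, ``Streaming PCA and subspace tracking: The missing data case,'' \emph{Proc. IEEE}, vol.~106, no.~8, pp.~1293--1310, 2018.

\bibitem{ndv}
P.~Narayanamurthy, V.~Daneshpajooh, and N.~Vaswani, ``Provable subspace tracking from missing data and matrix completion,'' \emph{IEEE Trans. Signal Process.}, 2019. arXiv:1810.03051.

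\bibitem{norst}
P.~Narayanamurthy and N.~Vaswani, ``Nearly optimal robust subspace tracking,'' in \emph{Int. Conf. Machine Learning}, 2018, pp.~3701--3709. Numbering refers to arXiv:1712.06061.

\bibitem{sddn}
N.~Vaswani and P.~Narayanamurthy, ``PCA in sparse data-dependent noise,'' in \emph{IEEE Int. Symp. Inf. Theory}, 2018, pp.~641--645.

\bibitem{jsait}
P.~Narayanamurthy and N.~Vaswani, ``Fast robust subspace tracking via PCA in sparse data-dependent noise,'' arXiv:2006.08030, 2020.

\bibitem{fed}
P.~Narayanamurthy, N.~Vaswani, and A.~Ramamoorthy, ``Federated over-air subspace tracking from incomplete and corrupted data,'' arXiv:2002.12873.

\bibitem{gvl}
G.~H. Golub and C.~F. Van~Loan, \emph{Matrix Computations}, 4th ed. Johns Hopkins Univ. Press, 2013.

\bibitem{reprocs}
C.~Qiu, N.~Vaswani, B.~Lois, and L.~Hogben, ``Recursive robust PCA or recursive sparse recovery in large but structured noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, pp.~5007--5039, 2014.

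\bibitem{wedin}
P.-\AA. Wedin, ``Perturbation bounds in connection with singular value decomposition,'' \emph{BIT}, vol.~12, pp.~99--111, 1972.

\bibitem{lhz}
Y.~Luo, R.~Han, and A.~R. Zhang, ``A Schatten-$q$ low-rank matrix perturbation analysis via perturbation projection error bound,'' arXiv:2008.01312, 2020.

\bibitem{tropp}
J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, pp.~389--434, 2012.

\end{thebibliography}

\end{document}
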